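\documentclass{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Q{{\mathbb Q}}
\def\C{{\mathbb C}}
\def\Sp{{\mathbb S}}
\def\F{{\mathcal F}}
\DeclareMathOperator{\ord}{ord}

\begin{document}

\title{Strictly positive definite non-isotropic kernels on spheres: A characterization up to null sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider positive definite kernels on $\Sp^{d-1}$, $d\geq3$, that are diagonal in the standard basis of spherical harmonics. We give a necessary and sufficient condition, in terms of the set of positive coefficients, for such a kernel to be strictly positive definite on a subset of full measure. On $\Sp^2$ the condition is that this set meets every congruence class, however sparse it may be. The subset can always be taken to be the complement of the parallels with algebraic cosine, and for interpolation at a bounded number of points only finitely many of these have to be avoided. What happens on the omitted parallels is left open. The proof rests on a theorem of Skolem--Mahler--Lech type for spherical harmonics at transcendental latitudes.
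\end{abstract}

\section{Introduction}

Strictly positive definite kernels on spheres make scattered data interpolation uniquely solvable, and they are the covariances of non-degenerate Gaussian fields, see \cite{Gneiting}. For isotropic kernels the property is completely understood. On spheres of dimension at least two, infinitely many even and infinitely many odd degrees have to occur in the expansion \cite{CMS}. On the other compact two-point homogeneous spaces infinitely many degrees are enough \cite{BM}. On the circle the frequencies have to meet every arithmetic progression \cite{MOP}, and on the product of a circle and a sphere both types of condition appear \cite{GMP}.

No such criterion has been available for kernels in which every spherical harmonic has its own coefficient. These were studied in \cite{Jaeger,BJ,GJ,GJ2}. The closest earlier result is that of Guella and J\"ager \cite{GJ}. They prove strict positive definiteness on $\Sp^{d-1}$ when, for infinitely many even and odd degrees $k$, certain prescribed harmonics are present and few others are missing. At best $o(k^{(d-2)/2})$ harmonics may be missing, out of about $k^{d-2}$.

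This paper determines exactly which of these kernels are strictly positive definite on a set of full measure (Theorem \ref{main}). This asks for much more than solvability at almost every tuple of points, which holds whenever infinitely many coefficients are positive: every configuration inside one fixed set has to be admissible. On $\Sp^2$ the only obstructions are the parity of the degree and congruences for the order. In particular, one harmonic in each of an arbitrarily lacunary sequence of degrees can suffice. In higher dimensions there is exactly one further obstruction, described by hyperplanes. Unlike the sufficient condition in \cite{GJ}, our theorem gives no conclusion on the parallels whose cosine is algebraic. For a bounded number of points, finitely many of them are all that is lost.

The difficulty is to rule out infinitely many accidental zeros of a sum $\sum c_\xi Y_\alpha(\xi)$ as the multi-index $\alpha$ varies. For a single point and zonal harmonics on $\Sp^2$ this is the question of common roots of Legendre polynomials, which concerns algebraic latitudes and was treated recently in \cite{KM,Deng}. We deal with arbitrarily many points and all indices. The latitudes are transcendental, but they may satisfy any algebraic relations with each other and with the weights. Treating such numbers as functions by means of a derivation is an idea familiar from \cite{Ax}. We combine it with an ultrapower and the Goursat--Kolchin--Ribet argument \cite[\S1.8]{Katz}; a related independence argument for Riccati equations is in \cite{Nagloo}. The main new step is Lemma \ref{compare}, which is akin to the classification of algebraic transformations of hypergeometric functions \cite{Vidunas}. Lemma \ref{dioph} is a variant of Laurent's results on polynomial-exponential equations \cite{Laurent}.

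After fixing the notation we state the characterization in Section 2 and reduce it to a vanishing theorem. That theorem is proved in Sections 3 and 4. Section 5 makes the criterion explicit in several cases.

\subsection{Definitions and notation}

Let $d\geq3$ and $J=\{2,\ldots,d-1\}$. We use the polar coordinates
\[
\xi_1=\cos\theta_{d-1},\quad \xi_2=\sin\theta_{d-1}\cos\theta_{d-2},\quad\ldots,\quad \xi_d=\sin\theta_{d-1}\cdots\sin\theta_1
\]
on $\Sp^{d-1}$, with $\theta_1\in[0,2\pi)$ and $\theta_j\in[0,\pi]$ for $j\in J$. Where the angles are not unique, we fix one choice. A \emph{parallel} is a set on which one $\theta_j$, $j\in J$, takes a given value. It is \emph{algebraic} if $\cos\theta_j$ is an algebraic number. The complement of all algebraic parallels is denoted by $\Omega$. It has full measure.

The spherical harmonics are indexed by
\[
\tau=\{\alpha\in\Z^{d-1}:\ |\alpha_1|\leq\alpha_2\leq\cdots\leq\alpha_{d-1}\},
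\]
and $\tau_k$ is the set of indices of degree $\alpha_{d-1}=k$. For $j\in J$ we put $b_j=|\alpha_{j-1}|$ and call $n_j=\alpha_j-b_j$ the $j$-th \emph{gap} of $\alpha$. The standard orthonormal basis \cite[\S1.5]{DX} is
\begin{equation}\label{Y}
Y_\alpha(\xi)=\kappa_\alpha e^{i\alpha_1\theta_1}\prod_{j\in J}G_{j,\alpha}(\theta_j),\qquad
G_{j,\alpha}(\theta)=(\sin\theta)^{b_j}\,C_{n_j}^{\,b_j+(j-1)/2}(\cos\theta).
\end{equation}
Here $\kappa_\alpha\neq0$, and $C_n^\gamma$ is the Gegenbauer polynomial. We use that $C_n^\gamma$ has the parity of $n$, and that $C^\gamma_n(x)$ is a polynomial in $\gamma$ of degree at most $n$ in which $\gamma^n$ has the coefficient $(2x)^n/n!$.

We study kernels with a pointwise convergent expansion
\begin{equation}\label{K}
K(\xi,\zeta)=\sum_{\alpha\in\tau}d_\alpha Y_\alpha(\xi)\overline{Y_\alpha(\zeta)},\qquad d_\alpha\geq0,
\end{equation}
and write $\F=\{\alpha:d_\alpha>0\}$ and $A_k=\F\cap\tau_k$.

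\begin{definition}
The kernel $K$ is \emph{strictly positive definite on} $E\subset\Sp^{d-1}$ if the matrix $K_\Xi=(K(\xi,\zeta))_{\xi,\zeta\in\Xi}$ is positive definite for every finite set $\Xi\subset E$.
\end{definition}

For $c\in\C^\Xi$ let $\hat c(\alpha)=\sum_{\xi\in\Xi}c_\xi Y_\alpha(\xi)$. Then
\[
\sum_{\xi,\zeta\in\Xi}c_\xi\overline{c_\zeta}K(\xi,\zeta)=\sum_{\alpha\in\F}d_\alpha|\hat c(\alpha)|^2 .
\]
So, as observed in \cite[Theorem 2.1]{GJ}, the matrix $K_\Xi$ is singular if and only if $\hat c$ vanishes on $\F$ for some $c\neq0$.

We also need the Skolem--Mahler--Lech theorem \cite{Lech}: the set of integer zeros of an exponential polynomial $\sum_iP_i(m)w_i^m$, with $P_i\in\C[m]$ and $w_i\in\C^*$, is the union of finitely many full arithmetic progressions and a finite set.

\section{Characterizing strict positive definiteness}

\begin{definition}
A \emph{congruence class} is a set
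\[
\Gamma=\{\alpha\in\tau:\ \alpha_1\equiv a\!\!\pmod q,\quad n_j\equiv\epsilon_j\!\!\pmod2\ \text{ for all }j\in J\}
\]
with $q\geq1$, $a\in\Z$ and $\epsilon\in\{0,1\}^J$. The \emph{box} of $\alpha\in\tau$ is
\[
Q(\alpha)=\{e\in\Z^J:\ |\alpha_{j-1}|\leq e_j\leq\alpha_j\ \text{ for all }j\in J\}.
\]
\end{definition}

\begin{theorem}\label{main}
For a kernel of the form \eqref{K} the following are equivalent:
\begin{enumerate}
\item $K$ is strictly positive definite on some set of full measure.
\item $K$ is strictly positive definite on $\Omega$.
\item For every $N$ there are finitely many algebraic parallels such that $K_\Xi$ is positive definite for every set $\Xi$ of at most $N$ points outside them.
\item There is no congruence class $\Gamma$ for which $\bigcup_{\alpha\in\F\cap\Gamma}Q(\alpha)$ is contained in finitely many affine hyperplanes of $\R^J$.
\end{enumerate}
\end{theorem}

The integer points of an affine hyperplane always lie in a hyperplane $\rho\cdot e=t$ with $\rho\in\Z^J\setminus\{0\}$ and $t\in\Z$. We therefore only consider hyperplanes of this kind.

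We first describe the zeros of $\hat c$ that are caused by symmetry. For a point $\xi$ let $\vartheta(\xi)\in[0,\pi/2]^J$ have the entries $\min(\theta_j,\pi-\theta_j)$. Let $\sigma_j(\xi)=1$ if $\theta_j\leq\pi/2$, and $\sigma_j(\xi)=-1$ otherwise. By \eqref{Y},
\begin{equation}\label{split}
\hat c(\alpha)=\kappa_\alpha\sum_{\vartheta}a_\vartheta(\alpha)\prod_{j\in J}G_{j,\alpha}(\vartheta_j),\qquad
a_\vartheta(\alpha)=\sum_{\vartheta(\xi)=\vartheta}c_\xi\, e^{i\alpha_1\theta_1(\xi)}\prod_{j\in J}\sigma_j(\xi)^{n_j}.
\end{equation}

\begin{lemma}\label{class}
If $\xi\in\Xi\cap\Omega$ and $c_\xi\neq0$, then there is a congruence class on which $a_{\vartheta(\xi)}$ has no zero.
\end{lemma}

\begin{proof}
As a function of $\alpha_1$ and the parities of the gaps, $a_{\vartheta(\xi)}$ is a non-trivial combination of distinct characters of $\Z\times(\Z/2\Z)^J$. For some choice of parities it is therefore a non-zero exponential sum in $\alpha_1$. By the Skolem--Mahler--Lech theorem this sum has only finitely many zeros in some progression, and a subprogression avoids them.
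\end{proof}

The next theorem says that at transcendental latitudes there are essentially no other zeros. Its proof is completed in Section 4.

\begin{theorem}\label{vanish}
Let $\Xi\subset\Sp^{d-1}$ be finite and $c\in\C^\Xi$.
\begin{enumerate}
\item If $\Xi\subset\Omega$, there is a finite union $\mathcal H$ of hyperplanes with the following property. Whenever $\hat c(\alpha)=0$ and $Q(\alpha)\not\subset\mathcal H$, we have $a_\vartheta(\alpha)=0$ for all $\vartheta$.
\item If $d=3$ and $\cos\vartheta$ is transcendental, then $a_\vartheta(\alpha)=0$ for all but finitely many zeros $\alpha$ of $\hat c$. Here $\Xi$ is arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (3) implies (2), and (2) implies (1).

We show that (4) implies (2). Suppose that $\Xi\subset\Omega$, $c\neq0$ and $\hat c=0$ on $\F$. By Lemma \ref{class}, some $a_\vartheta$ has no zero on a class $\Gamma$. Theorem \ref{vanish} gives $Q(\alpha)\subset\mathcal H$ for all $\alpha\in\F\cap\Gamma$, so (4) fails.

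Next we show that (1) implies (4). Suppose that the boxes of $\F\cap\Gamma$ are covered by the hyperplanes $\rho_l\cdot e=t_l$, $1\leq l\leq L$, where $L=0$ is allowed and $\Gamma$ is given by $q,a,\epsilon$. For $\varphi\in\R$ and $r\in(0,1)^J$ take the $q2^{d-2}$ points with
\[
\theta_1\equiv\varphi+2\pi h/q\pmod{2\pi},\quad 0\leq h<q,\qquad \sin\theta_j=r_j,\quad j\in J.
\]
Let $c^{\varphi,r}$ give them the weights $e^{-2\pi iah/q}\prod_j(\cos\theta_j)^{-\epsilon_j}$. By \eqref{Y}, the transform of $c^{\varphi,r}$ vanishes outside $\Gamma$. At $\alpha\in\Gamma$ it equals $e^{i\alpha_1\varphi}P_\alpha(r)$, where $P_\alpha$ is a polynomial whose exponents lie in $Q(\alpha)$. Consider the non-zero Laurent polynomial
\[
f(Z)=\prod_{l=1}^L\left(Z^{\rho_l}-2^{-t_l}\right)=\sum_{v\in\Z^J}f_vZ^v .
\]
For small $r$ put $c=\sum_vf_v\,c^{\varphi,2^{-v}r}$, where $2^{-v}r=(2^{-v_j}r_j)_j$. The summands have disjoint supports, so $c\neq0$. In $\hat c(\alpha)$ the monomial $r^e$ of $P_\alpha$ is multiplied by $f(2^{-e})$, which is zero on the hyperplanes. Hence $\hat c=0$ on $\F$. Each point of the support is a local diffeomorphism of $(\varphi,r)$. So, given a set of full measure, the support lies in it for almost all $\varphi$ and almost all small $r$. Thus (1) fails.

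Finally we show that (2) implies (3). Fix $N'\leq N$, and consider the $N'$-tuples of distinct points with $\sin\theta_j>0$, $j\in J$, for which $K_\Xi$ is singular. The equations $\hat c(\alpha)=0$, $\alpha\in\F$, are polynomial in the real and imaginary parts of $c$ and in the sines and cosines of the angles. By Hilbert's basis theorem finitely many of them imply the rest. Our tuples therefore form a semialgebraic set, which is a finite union of connected real analytic manifolds \cite[Proposition 2.9.10]{BCR}. On each of these manifolds, one of the functions $\cos\theta_j(\xi)$ must be an algebraic constant. Otherwise each of them would be algebraic only on a meagre subset, and there would be a singular tuple in $\Omega$. We remove the parallels given by these constants for all $N'\leq N$, and those with $\cos\theta_j=\pm1$.
\end{proof}

\section{The differential approach}

Fix $j\in J$ and $\alpha\in\tau$. Put $z=e^{i\theta}$ and $x=(z+z^{-1})/2$. Up to the factor $(2i)^{b_j}$, the function $G_{j,\alpha}$ is the Laurent polynomial
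\[
p_{j,\alpha}(z)=(z-z^{-1})^{b_j}\,C_{n_j}^{\,b_j+(j-1)/2}(x)\in\Q[z,z^{-1}].
\]
It solves the equation
\begin{equation}\label{ode}
(1-x^2)u_{xx}-jx\,u_x+\Big(\alpha_j(\alpha_j+j-1)-\frac{b_j(b_j+j-2)}{1-x^2}\Big)u=0 .
\end{equation}
This equation has the regular singular points $x=1,-1,\infty$. The exponent differences there are $\mu,\mu,2\nu$, where
\[
\mu=b_j+\frac{j-2}{2},\qquad \nu=\alpha_j+\frac{j-1}{2}.
\]
We also introduce the function
\[
\Lambda=z^2\quad\text{if $j$ is odd},\qquad \Lambda=\frac{x+1}{x-1}\quad\text{if $j$ is even}.
\]
At a point where all solutions of a second order equation are meromorphic, the non-zero solutions have exactly two possible orders. We write $\delta$ for the difference of these orders. The solutions of the larger order span a line, and we call them \emph{recessive}.

\begin{lemma}\label{solutions}
Regard \eqref{ode} as an equation in $z$. Then $\delta=2\nu$ at $z=0,\infty$, and $\delta=1$ at all $z\neq0,\pm1,\infty$. Moreover:
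\begin{enumerate}
\item If $j$ is odd, all solutions are rational in $z$, and $\delta=2\mu$ at $z=\pm1$. The recessive lines at $1$ and $-1$ coincide, and those at $0$, $1$ and $\infty$ are distinct.
\item If $j$ is even, there is a basis of solutions $p_{j,\alpha}$ and $p_{j,\alpha}\log\Lambda+R$, with $R$ rational in $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The substitution $u=(z-z^{-1})^{b_j}v$ leads to Gegenbauer's equation with parameter $\gamma=b_j+(j-1)/2$ and degree $n_j$. Differentiating a solution with respect to $x$ raises the parameter by one and lowers the degree by one.

For odd $j$ we start from Chebyshev's equation of degree $\nu=n_j+\gamma$. This gives the solutions $\psi_\pm=(z-z^{-1})^{b_j}\,d^\gamma z^{\pm\nu}/dx^\gamma$. The order of $\psi_+$ at $0$, and of $\psi_-$ at $\infty$, is $\alpha_j+j-1$. Their sum is a non-zero multiple of $p_{j,\alpha}$. The latter has the order $-\alpha_j$ at $0$ and $\infty$, and is recessive at $\pm1$. This proves (1).

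For even $j$ we differentiate $\mu$ times the Legendre functions $P_l$ and $P_l\log\Lambda+(\text{a polynomial})$ of degree $l=n_j+\mu$. This proves (2). The values of $\delta$ follow from the exponent differences of \eqref{ode}.
\end{proof}

From now on $X$ is a compact connected Riemann surface and $\mathcal M$ is its field of meromorphic functions. We fix a non-constant $t\in\mathcal M$ and write $'$ for $d/dt$.

\begin{lemma}\label{three}
Let $f,g\in\mathcal M$ be non-constant. If their divisors are proportional and $f^{-1}(1)=g^{-1}(1)$ as sets, then $f=g$ or $f=1/g$.
\end{lemma}

\begin{proof}
There are coprime integers $a\neq0$ and $b>0$ such that $f^b/g^a$ is constant. Evaluation at a point of $f^{-1}(1)$ shows that the constant is $1$. Choose $u,v\in\Z$ with $ua+vb=1$ and put $h=f^ug^v$. Then $f=h^a$ and $g=h^b$. As $h$ is surjective, the $|a|$-th roots of unity are the same as the $b$-th roots of unity. Hence $|a|=b=1$.
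\end{proof}

Substituting a non-constant $z\in\mathcal M$ into \eqref{ode} gives a system $Y'=AY$ for $Y=(u,u')^T$, where $A$ has entries in $\mathcal M$. In what follows $\alpha$ runs through a sequence of indices. We suppress the counter of the sequence, and all limits and $O$-terms refer to it.

\begin{lemma}\label{compare}
For $l=1,2$ fix $j_l\in J$ and a non-constant $z_l\in\mathcal M$, and let $A_l,\mu_l,\nu_l,\Lambda_l$ be the associated objects. Assume that $\nu_l\to\infty$, and that $\mu_l\to\infty$ if $j_l$ is odd. Suppose that for every member of the sequence there are $M\in GL_2(\mathcal M)$ and $\eta\in\mathcal M$ with
\begin{equation}\label{gauge}
M'=A_2M-MA_1-\eta M,
\end{equation}
and that the entries of $M$ have bounded degree. Then one of the following holds:
\begin{itemize}
\item $j_1,j_2$ are even and $\Lambda_1=\Lambda_2^{\pm1}$;
\item $j_1,j_2$ are odd and $\Lambda_1=S(\Lambda_2)$ for a M\"obius transformation $S$ permuting $0,1,\infty$.
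\end{itemize}
If $z_1=z_2$, then in addition $\nu_1-\nu_2=O(1)$.
\end{lemma}

\begin{proof}
If $Y'=A_1Y$, then $(MY)'=(A_2-\eta)MY$. So $MY$ is a scalar function times a solution of the second system. This defines a projective isomorphism between the local solution spaces, and it commutes with analytic continuation. By Lemma \ref{solutions} the projective monodromy on $X$ is trivial for odd $j$ and non-trivial for even $j$. Hence $j_1$ and $j_2$ have the same parity.

Let $P\in X$ be a point at which all solutions of both systems are meromorphic, and let $\delta_l(P)$ be the two differences of orders. For independent meromorphic vectors $Y,Z$ near $P$ put
\[
\chi(Y,Z)=\ord_P\det(Y,Z)-\ord_PY-\ord_PZ,
\]
where the order of a vector is the smallest order of its entries. This number does not change if $Y$ or $Z$ is multiplied by a meromorphic function. It changes by $O(1)$ if $M$ is applied to both, because the entries of $M$ and $M^{-1}$ have bounded degree.

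Now let $Y=(u,u')^T$ and $Z=(v,v')^T$ solve the $l$-th system, and let $o_1<o_2$ be the two orders at $P$. Since $u'/u$ has a pole of bounded order, $\ord_PY=\ord_Pu+O(1)$, and likewise for $Z$. The Wronskian has the order $o_1+o_2+O(1)$. Therefore
\[
\chi(Y,Z)=\begin{cases}\delta_l(P)+O(1)&\text{if neither $u$ nor $v$ is recessive},\\ O(1)&\text{otherwise.}\end{cases}
\]
Comparing two solutions that are non-recessive and have non-recessive images, we find
\begin{equation}\label{delta}
\delta_1(P)=\delta_2(P)+O(1).
\end{equation}
Comparing one such solution with a recessive one, we see that the recessive lines correspond to each other as soon as $\delta_1(P)$ is large. If $z_1=z_2$, then \eqref{delta} at a zero of $z_1$ gives $\nu_1-\nu_2=O(1)$.

Suppose that $j_1,j_2$ are even. By Lemma \ref{solutions}, a loop acts on the projective solution space as the translation by the corresponding period of $d\Lambda_l/\Lambda_l$. A M\"obius transformation that conjugates one of these actions to the other is affine. So the residues of the two forms are proportional, which means that $\Lambda_1$ and $\Lambda_2$ have proportional divisors. Outside their common zeros and poles \eqref{delta} applies. There $\delta_l(P)\to\infty$ if $z_l(P)\in\{0,\infty\}$, that is, if $\Lambda_l(P)=1$, and $\delta_l(P)$ is bounded otherwise. Hence $\Lambda_1^{-1}(1)=\Lambda_2^{-1}(1)$, and Lemma \ref{three} gives the claim.

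Suppose that $j_1,j_2$ are odd. All solutions then lie in $\mathcal M$. Let $m_l(P)$ be the multiplicity with which $\Lambda_l$ takes its value at $P$. By Lemma \ref{solutions},
\[
\delta_l(P)=\nu_l\,m_l(P)\ \text{ if }\Lambda_l(P)\in\{0,\infty\},\qquad
\delta_l(P)=2\mu_l\,m_l(P)\ \text{ if }\Lambda_l(P)=1,
\]
and $\delta_l(P)$ is bounded elsewhere. By \eqref{delta} the sets $\Lambda_l^{-1}\{0,1,\infty\}$ coincide. Two points of this set lie in the same fibre of $\Lambda_l$ exactly when they have the same recessive line. So the three fibres of $\Lambda_1$ are those of $\Lambda_2$ in some order. Choose $S$ such that $\Lambda_1$ and $S(\Lambda_2)$ have the same zeros, the same poles and the same $1$-points.

On one fibre \eqref{delta} reads $\omega_1m_1(P)=\omega_2m_2(P)+O(1)$, where $\omega_1,\omega_2\to\infty$ do not depend on $P$. Thus $m_1(P)/m_2(P)$ is constant on the fibre. Summing over the fibre shows that this constant is $\deg\Lambda_1/\deg\Lambda_2$, so it is the same for all three fibres. Hence $\Lambda_1$ and $S(\Lambda_2)$ have proportional divisors. They have the same zeros, and Lemma \ref{three} shows that they are equal.
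\end{proof}

We use the Picard--Vessiot theory of \cite[Chapter 1]{vdPS} and the following part of Kimura's theorem \cite{Kimura}. Consider a second order equation over $\C(x)$ with three regular singular points and exponent differences $e_1,e_2,e_3$. If the identity component of its Galois group is solvable, then some $e_1\pm e_2\pm e_3$ is an odd integer, or two of the $e_l$ lie in $\frac12+\Z$, or all of them are rational.

\begin{proposition}\label{separate}
Let $\Xi$ be finite and $c\in\C^\Xi$. Let $\alpha$ run through a sequence of zeros of $\hat c$ with $\alpha_2\to\infty$, along which the parities of the gaps are constant. Suppose that $J=U\cup B$, where $n_j\to\infty$ for $j\in U$ and $n_j$ is constant for $j\in B$. Let $\vartheta^0=\vartheta(\xi)$ for some $\xi\in\Xi\cap\Omega$. Then infinitely many members of the sequence satisfy
\begin{equation}\label{separated}
\sum_{\vartheta:\ \vartheta_j=\vartheta^0_j\text{ for all }j\in U}a_\vartheta(\alpha)\prod_{j\in B}G_{j,\alpha}(\vartheta_j)=0 .
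\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: from numbers to functions.} Let $F\subset\C$ be the field generated by the weights $c_\xi$, the numbers $w_\xi=e^{i\theta_1(\xi)}$ and the numbers $z=e^{i\vartheta_j(\xi)}$, for $\xi\in\Xi$ and $j\in J$. By \eqref{split}, each member of the sequence gives an identity
\begin{equation}\label{relation}
\sum_\vartheta a_\vartheta(\alpha)\prod_{j\in J}p_{j,\alpha}(e^{i\vartheta_j})=0
\end{equation}
in $F$. Let $t_1,\ldots,t_s$ be a transcendence basis of $F$. Each transcendental $z$ has a non-zero partial derivative with respect to some $t_l$. After a rational linear change of the basis we may therefore assume that $\partial z/\partial t_1\neq0$ for all transcendental $z$.

Embed $F$ into the algebraic closure of $\C(t)$ by sending $t_1$ to $t$ and keeping $t_2,\ldots,t_s$ fixed. This embedding takes $\partial/\partial t_1$ to $d/dt$. Its image generates over $\C$ the function field $\mathcal M$ of a compact Riemann surface, and we identify $F$ with the image. The transcendental $z$ are now non-constant functions, and the algebraic ones are constants.

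\emph{Step 2: the ultrapower.} Choose a non-principal ultrafilter on the members of the sequence. Let $\mathcal L$ and $\mathcal C$ be the ultrapowers of $\mathcal M$ and $\C$. Then $\mathcal L$ is a differential field whose field of constants is $\mathcal C$. The field $\mathcal C$ is algebraically closed and has the cardinality of the continuum, so it is isomorphic to $\C$. Let $\mathcal K\subset\mathcal L$ be the compositum of $\mathcal C$ and $\mathcal M$. An element of $\mathcal K$ is a rational expression in finitely many fixed functions with varying constant coefficients. It is therefore represented by a sequence of functions of bounded degree. The entries of $\alpha$ define elements of $\mathcal C$, and \eqref{relation} becomes a single identity in $\mathcal L$. Conversely, an identity in $\mathcal L$ holds for infinitely many members.

Let $\mathcal P$ be the set of pairs $\pi=(j,z)$ with $j\in U$ and $z=e^{i\vartheta_j(\xi)}$ transcendental. The element $p_\pi=p_{j,\alpha}(z)\neq0$ of $\mathcal L$ solves the equation \eqref{ode}, which is now defined over $\mathcal K$. Let $V_\pi$ be its solution space in a Picard--Vessiot extension of $\mathcal L$ for all these equations. Apart from the $p_\pi$, the identity \eqref{relation} involves only elements of $\mathcal K$, the powers $w_\xi^{\alpha_1}$, and the powers $(z-z^{-1})^{b_j}$ with $j\in B$. These powers solve first order linear equations over $\mathcal K$. Together with the spaces $V_\pi$ they generate a Picard--Vessiot extension of $\mathcal K$. Let $\mathcal G$ be its Galois group. The commutator subgroup of $\mathcal G$ fixes all the powers.

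\emph{Step 3: one factor.} Let $\pi=(j,z)\in\mathcal P$. The sequences $\nu$, $\nu+\mu$ and $\nu-\mu=n_j+\frac12$ tend to infinity, so they define irrational elements of $\mathcal C$. Further, $\mu$ is not in $\frac12+\Z$. Indeed, for even $j$ it is a sequence of integers, and for odd $j$ we have $\mu\geq\alpha_2\to\infty$. By Kimura's theorem the projective Galois group of \eqref{ode} over $\mathcal C(x)$ is $PGL_2$. This group is connected and $\mathcal K$ is a finite extension of $\mathcal C(x)$. Hence $\mathcal G$ maps onto $PGL(V_\pi)$.

\emph{Step 4: two factors.} Let $\pi_l=(j_l,z_l)$, $l=1,2$, be distinct elements of $\mathcal P$. Suppose that $\mathcal G$ does not map onto $PGL(V_{\pi_1})\times PGL(V_{\pi_2})$. Since $PGL_2$ is simple, Goursat's lemma shows that the image is the graph of an isomorphism of algebraic groups. All automorphisms of $PGL_2$ are inner. So there are bases of the two spaces in which every element of $\mathcal G$ acts by proportional matrices. If $\Phi_1,\Phi_2$ are the corresponding Wronskian matrices, then $\mathcal G$ acts on $\Phi_2\Phi_1^{-1}$ by scalars. Dividing by a non-zero entry $h$ gives $\Phi_2=hM\Phi_1$ with $M\in GL_2(\mathcal K)$. Differentiation yields \eqref{gauge} with $\eta=h'/h\in\mathcal K$.

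Thus Lemma \ref{compare} applies along a subsequence. The resulting relation between $\Lambda_1$ and $\Lambda_2$ has rational coefficients. It therefore also holds for the original numbers $z_l=e^{i\beta_l}$, where $0<\beta_l<\pi/2$. In the even case it says $\cos\beta_1=\pm\cos\beta_2$, so $z_1=z_2$. In the odd case $|\Lambda_1|=|\Lambda_2|=1$. If $S(\Lambda)$ is one of
\[
1-\Lambda,\qquad \frac1{1-\Lambda},\qquad \frac{\Lambda-1}{\Lambda},\qquad \frac{\Lambda}{\Lambda-1},
\]
then also $|1-\Lambda_2|=1$. This forces $\Lambda_2=e^{\pm i\pi/3}$, although $z_2$ is transcendental. So $\Lambda_1=\Lambda_2^{\pm1}$, and again $z_1=z_2$. As the pairs are distinct, we may assume $j_1<j_2$. Then $\nu_2-\nu_1\geq n_{j_2}\to\infty$, which contradicts the last assertion of Lemma \ref{compare}.

\emph{Step 5: conclusion.} A subgroup of a finite product of non-abelian simple groups that maps onto every factor and every pair of factors is the whole product \cite[\S1.8]{Katz}. Hence $\mathcal G$ maps onto $\prod_\pi PGL(V_\pi)$, and its commutator subgroup maps onto $\prod_\pi SL(V_\pi)$. In particular, for arbitrary $\lambda_\pi\in\mathcal C^*$, some element of the commutator subgroup multiplies each $p_\pi$ by $\lambda_\pi$. Applying these elements to \eqref{relation} gives a polynomial in the $\lambda_\pi$ that vanishes identically. Its coefficient of the monomial belonging to the pairs $(j,e^{i\vartheta_j^0})$, $j\in U$, is a non-zero multiple of
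\[
\sum_{\vartheta:\ \vartheta_j=\vartheta^0_j\text{ for all }j\in U}a_\vartheta(\alpha)\prod_{j\in B}p_{j,\alpha}(e^{i\vartheta_j}).
\]
So this sum is zero in $\mathcal L$, and hence zero in $F$ for infinitely many members. This is \eqref{separated}.
\end{proof}

\section{Indices with bounded gaps}

It remains to treat the polynomial-exponential equation \eqref{separated}. We use the following consequence of the subspace theorem, due to Evertse \cite[Theorem 2]{Evertse}; see also \cite[\S6.2]{EG}. Let $L$ be a number field, with absolute values normalized to satisfy the product formula. Let $S$ be a finite set of places containing the infinite ones, and put $H_S(x)=\prod_{v\in S}\max_l|x_l|_v$. For $T\subset S$, $n\geq1$ and $\varepsilon>0$ there is $C>0$ such that
\begin{equation}\label{evertse}
\prod_{l=1}^n\prod_{v\in S}|x_l|_v\cdot\prod_{v\in T}|x_1+\cdots+x_n|_v\ \geq\ C\,H_S(x)^{-\varepsilon}\prod_{v\in T}\max_l|x_l|_v
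\end{equation}
for all $S$-integers $x_1,\ldots,x_n$ of which no non-empty subsum vanishes.

\begin{lemma}\label{dioph}
Let $L\subset\C$ be a number field, and let $I\neq\emptyset$ and $B$ be finite sets. Let $y_l$, $l\in I$, be sequences in a finitely generated subgroup of $L^*$, such that no quotient $y_l/y_{l'}$ with $l\neq l'$ takes a value infinitely often. Let $b_j\to\infty$, $j\in B$, be sequences of positive integers. Let $\Pi_{lj}$ be polynomials over $L$ with $\Pi_{lj}(0)=1$. Then
\[
\sum_{l\in I}y_l\prod_{j\in B}\Pi_{lj}(1/b_j)
\]
vanishes only finitely often.
\end{lemma}

\begin{proof}
We use induction on $|I|+|B|$. The case $|I|=1$ is clear. Let $|I|\geq2$, and suppose that the sum vanishes along a subsequence. Choose $S$ such that the $y_l$ are $S$-units and the $\Pi_{lj}$ have $S$-integral coefficients. By Northcott's theorem $h=\log H_S(y)\to\infty$. After passing to a further subsequence, there are $B_0\subset B$ and $\varepsilon_0>0$ with
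\[
\log b_j=o(h)\quad (j\in B_0),\qquad \log b_j\geq\varepsilon_0h\quad(j\in B\setminus B_0).
\]
Let $D$ bound the degrees of the $\Pi_{lj}$, and put $x_l=y_l\prod_{j\in B_0}b_j^D\,\Pi_{lj}(1/b_j)$. Eventually $x_l/y_l$ is a non-zero $S$-integer of logarithmic height $o(h)$. Consequently
\[
\prod_{v\in S}|x_l|_v=e^{o(h)},\qquad H_S(x)=e^{h+o(h)}.
\]

Suppose that $B_0\neq B$. By induction, eventually no non-empty subsum of the $x_l$ vanishes. Since $\Pi_{lj}(1/b_j)=1+O(e^{-\varepsilon_0h})$ for $j\notin B_0$, our assumption gives
\[
\Big|\sum_lx_l\Big|=O\big(e^{-\varepsilon_0h}\max_l|x_l|\big).
\]
This contradicts \eqref{evertse} if $\varepsilon$ is small and $T$ consists of the place given by $L\subset\C$.

Suppose that $B_0=B$. Then $\sum_lx_l=0$, and by induction eventually no proper non-empty subsum vanishes. Let $\tilde x$ arise from $x$ by omitting one entry. That entry is minus the sum of the others, so $H_S(x)=O(H_S(\tilde x))$. Now \eqref{evertse} for $\tilde x$, with $T=S$ and $\varepsilon=\frac12$, gives $H_S(\tilde x)\leq e^{o(h)}$. This is again a contradiction.
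\end{proof}

\begin{proof}[Proof of Theorem \ref{vanish}]
We prove (1) by contradiction. Enumerate the hyperplanes as $H_1,H_2,\ldots$. If (1) fails, there is a sequence of zeros $\alpha$ of $\hat c$, each with some $a_\vartheta(\alpha)\neq0$, such that the box of the $s$-th member is not contained in $H_1\cup\cdots\cup H_s$. Passing to a subsequence, we may assume the following:
\begin{itemize}
\item $a_{\vartheta^0}(\alpha)\neq0$ for a fixed $\vartheta^0$;
\item the parities of the gaps are constant;
\item each $n_j$ is constant ($j\in B$) or tends to infinity ($j\in U$);
\item $\alpha_1$ is constant or $|\alpha_1|\to\infty$.
\end{itemize}
We have
\begin{equation}\label{generic}
\Big|\sum_{j\in B}\rho_jb_j\Big|\to\infty\qquad\text{for every }\rho\in\Z^B\setminus\{0\}.
\end{equation}
Otherwise $\sum_{j\in B}\rho_je_j$ would be bounded on infinitely many of the boxes, and these would lie in a fixed finite union of hyperplanes. In particular $b_j\to\infty$ for $j\in B$. It follows that $\alpha_2\to\infty$, whether $2\in B$ or $2\in U$. By Proposition \ref{separate} we may assume that \eqref{separated} holds along the whole sequence.

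We expand the sums $a_\vartheta(\alpha)$ in \eqref{separated}. If $\alpha_1$ is constant, each of them is a single constant. Otherwise we fix $\alpha_1$ modulo the orders of all roots of unity among the quotients $w_\xi/w_\zeta$, where $w_\xi=e^{i\theta_1(\xi)}$. Within each $a_\vartheta$ we then merge the terms whose bases differ by a root of unity. After discarding zero terms we obtain
\begin{equation}\label{polexp}
\sum_{l\in I}c_l\,w_l^{\alpha_1}\prod_{j\in B}r_{lj}^{\,b_j}\,C_{n_j}^{\,b_j+(j-1)/2}(x_{lj})=0,
\end{equation}
where $r_{lj}$ and $x_{lj}$ are the sine and cosine of $\vartheta_j$. The set $I$ is not empty because $a_{\vartheta^0}(\alpha)\neq0$. The data have the following properties:
\begin{itemize}
\item[(a)] $c_l\neq0$, $|w_l|=1$, $r_{lj}>0$ and $x_{lj}>0$.
\item[(b)] If $l\neq l'$ and $r_{lj}=r_{l'j}$ for all $j\in B$, then $|\alpha_1|\to\infty$ and $w_l/w_{l'}$ is not a root of unity.
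\end{itemize}

Next we replace the data by algebraic numbers. Their real and imaginary parts generate a ring $R$. Write its field of fractions as $\Q(t_1,\ldots,t_s,\omega)\subset\R$, where the $t_l$ are algebraically independent and $\omega$ is algebraic of some degree $D$ over $\Q(t_1,\ldots,t_s)$. Move $(t_1,\ldots,t_s)$ to a nearby rational point, and follow the simple real root $\omega$ of its minimal polynomial by the implicit function theorem. This gives a homomorphism from $R$ to a real number field of degree at most $D$, which moves the generators arbitrarily little. We extend it to $R[i]$. It preserves $w_l\overline{w_l}=1$ and all the identities \eqref{polexp}. If the displacement is small, it also preserves (a) and (b), since there are only finitely many roots of unity of degree at most $2D$. So we may assume that all data lie in a number field $L\subset\C$.

After division by a common factor, \eqref{polexp} is a sum as in Lemma \ref{dioph}, with
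\[
y_l=c_lw_l^{\alpha_1}\prod_{j\in B}r_{lj}^{\,b_j}x_{lj}^{\,n_j},\qquad
\Pi_{lj}(1/b)=\frac{n_j!}{(2bx_{lj})^{n_j}}\,C_{n_j}^{\,b+(j-1)/2}(x_{lj}).
\]
By that lemma some quotient $y_l/y_{l'}$ with $l\neq l'$ is constant along a subsequence. Taking absolute values shows that $\sum_{j\in B}b_j\log(r_{lj}/r_{l'j})$ is constant there. By \eqref{generic} the integer points $(b_j)_{j\in B}$ cannot stay in an affine hyperplane. Hence $r_{lj}=r_{l'j}$ for all $j\in B$. But then $(w_l/w_{l'})^{\alpha_1}$ is constant, contrary to (b). This proves (1).

For (2), suppose that $\cos\vartheta^0$ is transcendental and that $a_{\vartheta^0}(\alpha)\neq0$ for infinitely many zeros $\alpha$ of $\hat c$. Along these $\alpha_2\to\infty$, and we may fix the parity of $n_2$. If $n_2$ is unbounded, Proposition \ref{separate} with $B=\emptyset$ gives a contradiction. Otherwise we may fix $n_2=n$ and the sign in $\alpha_1=\pm b$, where $b\to\infty$. Then
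\[
\sum_{\vartheta>0}a_\vartheta(\alpha)(\sin\vartheta)^b\,C_n^{\,b+1/2}(\cos\vartheta)
\]
is an exponential polynomial in $b$ that vanishes at infinitely many of our values. By the Skolem--Mahler--Lech theorem it vanishes on a progression containing infinitely many of them. The bases belonging to different $\vartheta$ have different absolute values, so each summand vanishes on that progression. Since $C_n^{\,b+1/2}(\cos\vartheta^0)\neq0$ for large $b$, we obtain $a_{\vartheta^0}(\alpha)=0$ there, a contradiction.
\end{proof}

\section{Explicit conditions}

On $\Sp^2$, with order $\alpha_1$ and degree $\alpha_2$, only the congruences remain.

\begin{corollary}\label{S2}
A kernel \eqref{K} on $\Sp^2$ is strictly positive definite on $\Omega$ if and only if both sets
\[
\{\alpha_1:\ \alpha\in\F,\ \alpha_2\text{ even}\}\qquad\text{and}\qquad\{\alpha_1:\ \alpha\in\F,\ \alpha_2\text{ odd}\}
\]
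meet every full arithmetic progression in $\Z$. In that case, for every finite $\Xi\subset\Sp^2$, the matrix $K_\Xi$ is positive definite as soon as $K_{\Xi\setminus\Omega}$ is.
\end{corollary}

\begin{proof}
Every congruence class contains one with even modulus $q$. For even $q$, prescribing the parity of $n_2$ is the same as prescribing that of $\alpha_2$. So the stated condition says that $\F$ meets every class, and this is necessary by Theorem \ref{main}. If it holds, then $\F$ meets every class in an infinite set, because a class contains infinitely many disjoint classes. For $d=3$ hyperplanes are points, so condition (4) of Theorem \ref{main} follows. Finally, if $\hat c=0$ on $\F$, then Lemma \ref{class} and Theorem \ref{vanish}(2) show that $c_\xi=0$ for all $\xi\in\Xi\cap\Omega$.
\end{proof}

For example, choose for every order $m\in\Z$ one even and one odd degree of size at least $|m|$, in any way at all. A kernel whose positive coefficients belong to these harmonics is strictly positive definite on $\Omega$.

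\begin{corollary}
Let $K$ be a kernel of the form \eqref{K}.
\begin{enumerate}
\item If $d=4$, then $K$ is strictly positive definite on $\Omega$ if and only if $\alpha_3-|\alpha_1|$ is unbounded on $\F\cap\Gamma$ for every congruence class $\Gamma$.
\item Let $d\geq4$, and let $K$ be axially symmetric in the sense that $d_\alpha$ depends only on $(\alpha_{d-2},\alpha_{d-1})$. Then $K$ is strictly positive definite on $\Omega$ if and only if, for each of the four parities of this pair, $\alpha_{d-2}$ is unbounded on the corresponding part of $\F$.
\item If $d\geq3$ and $|\tau_k\setminus A_k|=o(k^{d-2})$ along infinitely many even and along infinitely many odd $k$, then $K$ is strictly positive definite on $\Omega$. The bound cannot be replaced by $\varepsilon k^{d-2}$ for any $\varepsilon>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Consider a sequence of indices with $|\alpha_1|\to\infty$ in which all gaps, except possibly $n_{j_0}$, tend to infinity. Its boxes do not lie in finitely many hyperplanes. Indeed, a fixed hyperplane $e_{j_0}=t$ eventually misses the face $e_{j_0}=b_{j_0}$ of the box. Any other hyperplane contains a proportion of that face which tends to zero.

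In (1) the condition is necessary because $0\leq e_3-e_2\leq\alpha_3-|\alpha_1|$ on $Q(\alpha)$. Conversely, apply the condition to subclasses of $\Gamma$ that avoid more and more values of $\alpha_1$. This gives a sequence of the above kind in $\F\cap\Gamma$.

For (2) and (3) it is enough to consider classes with even modulus. These fix the parities of all $\alpha_j$, and every choice of parities occurs. If $\alpha_{d-2}$ is bounded on $\F\cap\Gamma$, then $e_2$ is bounded on the boxes. If $\alpha_{d-2}$ is unbounded for the parities of $\Gamma$, we can choose $|\alpha_1|,n_2,\ldots,n_{d-2}$ with the prescribed residues and all tending to infinity. This proves (2).

For large $k$ of the right parity, the size of $\Gamma\cap\tau_k$ lies between two positive multiples of $k^{d-2}/q$, with constants depending only on $d$. The corner $(b_j)_{j\in J}$ of $Q(\alpha)$ determines $\alpha\in\tau_k$ up to the sign of $\alpha_1$. It therefore lies in a given hyperplane for only $O(k^{d-3})$ indices. This proves the first claim of (3). The second follows by omitting one class with large modulus.
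\end{proof}

For $d\geq5$ oblique hyperplanes also matter. For instance, the boxes of the indices $(m,m,2m,2m)$ on $\Sp^4$ are unbounded in size, but all lie in the plane $e_4=2e_2$.

On the whole sphere further conditions are needed. The two poles of $\Sp^2$ already require a zonal harmonic of even degree and one of odd degree in $\F$. We do not know whether this, together with the condition of Corollary \ref{S2}, implies strict positive definiteness on all of $\Sp^2$. By that corollary, the null vectors of any counterexample would have to be supported on algebraic parallels.

\end{document}
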